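\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Tracking a Piecewise Stationary Mean with $k$ Stored Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a piecewise stationary sequence can be tracked by a running average that stores one value, or by a sliding window that stores polynomially many. We determine what lies in between. Define the efficiency of a scheme as the least tracking delay possible with unlimited memory, divided by the delay of the scheme. For a polynomially small tolerance $\epsilon$, we show that the best time invariant linear recursion on $k$ stored values has efficiency
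\[(1+o(1))\,\frac{2}{\pi}\arctan\left(\frac{\pi k}{\log(1/\epsilon)}\right),\]
whether $k$ is fixed or growing. We also find the exact limiting efficiency when all updates are convex combinations, and show that it is $1-1/k$ for fixed $k$ when the coefficients may vary with time.

\vspace{0.1in}\noindent\textbf{Key words:} Piecewise stationary sequence, tracking delay, linear recursion, sliding window, exponential sums.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 62L12, 93E11; Secondary: 30E10, 60J10.
\end{abstract}

\section{Introduction}\label{intro}

In a multiarmed bandit problem with abruptly changing rewards, the estimate for each arm must average out noise and must also discard outdated samples quickly. The usual estimates are discounted averages and sliding windows (Garivier and Moulines 2011). Ganesan (2024) showed that a weighted running average storing a single value, fed with a sparse random subsample, tracks a piecewise stationary mean over $t$ rounds with polynomially small error. His motivation is that other dynamic averages need to store at least order $\log t$ samples. This suggests a question: \emph{how much faster can we track with two stored values, or with $k$?}

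Several constructions imitate a window using a few values. Examples are block sums (Datar et al.\ 2002, Le Roux 2019), cascades of exponential averages (Zumbach and M\"uller 2001) and frequency sampling filters (Rabiner and Schafer 1971). The closest lower bound that we know is due to Fran\c{c}ois et al.\ (2025): a time invariant recursion of dimension $k$ that imitates a shift by $K$ steps has squared error at least $1-k/(K+1)$. They match this up to constants using equally spaced poles of a common modulus, as in Gu et al.\ (2022). For recursions with nonnegative coefficients, Aldous and Shepp (1987) and O'Cinneide (1991) proved that the Erlang law is the least variable response, and damped trigonometric responses are known to be more concentrated (Battagliola and Peralta 2026). Tracking under cumulative squared loss is studied by Gafni et al.\ (2026), and estimation with finitely many states is surveyed by Berg et al.\ (2023). To our knowledge, the trade-off between noise, delay and the number of stored values has not been determined.

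We find this trade-off, with its exact leading constant, in the model of Ganesan (2024). Our main result is an arctangent law for time invariant recursions, which shows that $\log t$ is the critical number of stored values for this class. Its proof rests on a sharp bound on how abruptly a sum of $k$ exponentials can die out (Lemma~\ref{lem_key}). We also prove that the cascade is asymptotically optimal among convex recursions, and that block sums are asymptotically optimal among recursions with varying coefficients. The three optimal schemes are of the known types listed above. Our contribution is the exact constants and the matching lower bounds.

Section~\ref{sec_model} sets up the problem, settles the case of unlimited memory and states Theorems~\ref{thm_inv}--\ref{thm_var}. These are proved in Sections~\ref{sec_inv}--\ref{sec_var}.

\section{Recursions with $k$ Stored Values}\label{sec_model}

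Fix constants $0<\mu_0<1$, $\beta\ge0$, $b>0$, $\theta>0$ and $\gamma_0$ with
\begin{equation}\label{par}
\beta+2b+\theta<\gamma_0<1.
\end{equation}
A sequence $\{X_j\}_{1\le j\le t}$ of independent random variables in $[0,1]$ is \emph{admissible} if there are deterministic transition times $1=s_1<\dots<s_M=t$ such that, for each $i<M$,
\[s_{i+1}-s_i\ge t^{\gamma_0}\quad\text{and}\quad \EE X_j=m(i)\ge\mu_0\ \text{ for } s_i\le j<s_{i+1}.\]
Time $j$ is sampled with probability $j^{-\beta}$, independently of everything else. We write $\omega$ for the set of sampling times $T(1)<T(2)<\cdots$ and put $W_l:=X_{T(l)}$. A \emph{scheme} outputs estimates $Y_l$, where $Y_l$ is a function of $\omega$ and $W_1,\dots,W_l$. It may depend on $t$ and on the constants above. Set
\begin{equation}\label{defs}
\epsilon:=t^{-b},\qquad L:=\log\frac1\epsilon,\qquad N:=\frac{2(1-\mu_0)}{\mu_0}\,t^{2b+\theta},\qquad d_*:=Nt^{\beta}.
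\end{equation}
For an integer $d$, a scheme \emph{has delay $d$} if, for every admissible sequence, the event
\begin{equation}\label{track}
|Y_l-m(i)|\le\epsilon\, m(i)\quad\text{for all } i,l \text{ with } s_i+d\le T(l)<s_{i+1}
\end{equation}
has probability at least $1-\exp(-t^\theta)$. This is the tracking requirement of Ganesan (2024). We omit his bound on the total number of samples, since it does not involve the scheme. A scheme with delay $d$ also has every larger delay.

Throughout, $t\to\infty$ and $\eta>0$ is a small constant. Positive constants $C_1,C_2,\dots$ do not depend on $t$. Besides the Chernoff bound for sums of Bernoulli variables, we use the following standard facts.

\begin{Lemma}\label{lem_tools}
$(a)$ If $U_j\in[0,1]$ are independent with mean $m$ and $h$ is a real vector, then for $x>0$,
\[\PP\left(\Big|\sum h_j(U_j-m)\Big|\ge x\right)\le2\exp\left(-\frac{x^2}{2m(1-m)\|h\|_2^2+x\|h\|_\infty}\right).\]
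$(b)$ Let $U_j$ be finitely many independent Bernoulli variables, with mean $m$ under $\PP$ and mean $m+v_j$ under $\widetilde\PP$. Suppose $m\to\mu_0$, $\|v\|_\infty\to0$ and $\|v\|_2^2\le(1-\eta)\mu_0^2\epsilon^2N$. Then $\PP(E)\le4\exp(-t^\theta)$ implies $\widetilde\PP(E)\to0$. Also, for large $t$ and every real vector $h$,
\begin{equation}\label{pz}
\widetilde\PP\left(\sum h_j(U_j-m)\ge\langle h,v\rangle\right)\ge C_1.
\end{equation}
$(c)$ Let $|\lambda_1|,\dots,|\lambda_k|<1$. Equip the space of functions
\begin{equation}\label{order}
\frac{P(z)}{\prod_{j=1}^k(1-\lambda_jz)},\qquad P\text{ a polynomial of degree less than }k,
\end{equation}
with the $\ell^2$ norm of the Taylor coefficients. An orthonormal basis is given by
\[e_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad 1\le j\le k.\]
$(d)$ Let $f$ be a rational function vanishing at infinity whose poles $a_j$, listed with multiplicity, have positive real parts. Then
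\[|f(0)|^2\le\sum_j2\re(1/a_j)\cdot\frac1{2\pi}\int_{\mathbb R}|f(\ii y)|^2\,dy.\]
\end{Lemma}

\noindent\emph{Proof}: Part $(a)$ is Bernstein's inequality and $(c)$ is the Takenaka--Malmquist basis (see Ninness and Gustafsson 1997). Part $(d)$ follows from the Cauchy--Schwarz inequality in the corresponding half plane basis $\frac{\sqrt{2\re a_j}}{a_j-s}\prod_{i<j}\frac{\bar a_i+s}{a_i-s}$.

For $(b)$, the variable $\log(d\widetilde\PP/d\PP)$ has, under $\widetilde\PP$, variance $O(t^\theta)$ and mean
\[(1+o(1))\frac{\|v\|_2^2}{2\mu_0(1-\mu_0)}\le(1-\eta+o(1))t^\theta.\]
Chebyshev's inequality gives $\widetilde\PP(E)\le\exp((1-\eta/2)t^\theta)\PP(E)+o(1)\to0$. Next, under $\widetilde\PP$ the centred sum $Z=\sum h_j(U_j-m-v_j)$ satisfies $\EE Z^4\le K(\EE Z^2)^2$ with $K=K(\mu_0)$. By H\"older's inequality,
\[\sqrt{\EE Z^2/K}\le\EE|Z|=2\EE Z_+\le2\sqrt{\EE Z^2\cdot\widetilde\PP(Z\ge0)},\]
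which gives (\ref{pz}).\qed

All our upper bounds come from the following criterion.

\begin{Lemma}\label{lem_suff}
Let $N\le D\le NL^2$ be an integer and let $Y_l=\sum_{j\le l}h(l,j)W_j$ with deterministic weights. Suppose that, uniformly in $l\ge D$,
\[\sum_{j>l-D}h(l,j)=1+o(\epsilon),\qquad\sum_{j\le l-D}|h(l,j)|=o(\epsilon),\]
\[\|h(l,\cdot)\|_2^2\le\frac1{(1+\eta)N},\qquad\|h(l,\cdot)\|_\infty=o\left(\frac1{\epsilon N}\right).\]
Then for large $t$ the scheme has delay $d=\lceil(1+\eta)Dt^\beta\rceil$.
\end{Lemma}

\noindent\emph{Proof}: By (\ref{par}), $d=o(t^{\gamma_0})$. The first $d$ times of an epoch contain at least $(1+\eta)D$ sampling times on average. So outside an event of probability $te^{-C_2D}=o(\exp(-t^\theta))$, they contain at least $D$ in every epoch. Fix such an $\omega$, take $i,l$ as in (\ref{track}) and put $m=m(i)$. The last $D$ samples all have mean $m$, and
\[Y_l-m=\sum_{j>l-D}h(l,j)(W_j-m)+o(\epsilon).\]
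Since $(1-m)/m\le(1-\mu_0)/\mu_0$, Lemma~\ref{lem_tools}$(a)$ bounds the conditional probability of $|Y_l-m|>\epsilon m$ by $2\exp(-(1+\eta-o(1))t^\theta)$. We sum this over the at most $t$ values of $l$.\qed

We first consider unlimited memory. Lemma~\ref{lem_suff} applies to the average of the last $\lceil(1+\eta)N\rceil$ samples, so a sliding window achieves delay $(1+o(1))d_*$. To see that nothing is faster, let $d_*/2\le d\le L^2d_*$ and define
\begin{equation}\label{D_def}
\Delta:=\lceil t^{\gamma_0}\rceil,\qquad D:=\left\lceil\left(1+\frac1L\right)\frac{d}{(t-2\Delta)^{\beta}}\right\rceil=(1+o(1))\frac{d}{d_*}N.
\end{equation}
Call $\omega$ \emph{regular} if it satisfies two conditions:\\
$(1)$ Any $d$ consecutive times in $[t-2\Delta,t]$ include at least one and fewer than $D$ sampling times.\\
$(2)$ The interval $J:=[t-2\Delta,t-\Delta]$ contains at least $t^{\gamma_0-\beta}/2$ sampling times.\\
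By the Chernoff bound, $\omega$ is regular with probability $1-o(1)$.

Suppose that some scheme has delay $d=\lfloor(1-2\eta)d_*\rfloor$ for infinitely many $t$. Consider two sequences that equal $1$ before time $s=t-\Delta$ and are Bernoulli from then on, with means $m_-=\mu_0$ and $m_+=\mu_0(1+2\epsilon+3\epsilon^2)$. By Markov's inequality, there is a regular $\omega$ given which (\ref{track}) fails with probability at most $4\exp(-t^\theta)$ for both sequences. The first estimate $Y_l$ with $T(l)\ge s+d$ depends on at most $D$ Bernoulli samples. If these have mean $(m_-+m_+)/2$ instead, then by Lemma~\ref{lem_tools}$(b)$ both events $\{|Y_l-m_\pm|\le\epsilon m_\pm\}$ have probability $1-o(1)$. This is impossible, since they are disjoint. Hence
\begin{equation}\label{bench}
\text{the least delay over all schemes is }(1+o(1))\,d_*.
\end{equation}

The window stores about $N$ samples, which is a power of $t$. We now allow only $k$ stored values. A \emph{$k$-valued recursion} is a scheme of the form
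\begin{equation}\label{rec}
V_l=A_lV_{l-1}+u_lW_l,\qquad Y_l=c_l^{\top}V_l,
\end{equation}
where $A_l\in\mathbb R^{k\times k}$ and $V_0,u_l,c_l\in\mathbb R^k$ are deterministic. Some restriction such as linearity is needed, since the digits of one real number can encode the whole past. We make no stability assumption.

The recursion is \emph{invariant} if $(A_l,u_l,c_l)=(A,u,c)$ for all $l$. It is \emph{convex} if moreover all entries of $A,u,c$ are nonnegative, $A\mathbf 1+u=\mathbf 1$ and $c^\top\mathbf 1=1$. Let $d_k^{var}\le d_k^{inv}\le d_k^{cvx}$ be the least delays of general, invariant and convex $k$-valued recursions. Our main result is the following.

\begin{Theorem}\label{thm_inv}
For every sequence of integers $k=k(t)\ge1$,
\begin{equation}\label{main}
\frac{d_*}{d_k^{inv}}=(1+o(1))\,\frac2\pi\arctan\left(\frac{\pi k}{b\log t}\right).
\end{equation}
\end{Theorem}

Thus for $k=o(\log t)$ the delay is about $\frac{L}{2k}d_*$, and doubling the memory halves it. The delay is $O(d_*)$ exactly when $k$ is at least of order $\log t$. It is $(1+o(1))d_*$ exactly when $k/\log t\to\infty$. The other two classes obey different laws.

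\begin{Theorem}\label{thm_cvx}
If $k/(b\log t)\to\kappa\in(0,\infty)$, then $d_k^{cvx}/d_*$ converges to the root $x_\kappa>1$ of
\[x-1-\log x=\frac1\kappa.\]
\end{Theorem}

\begin{Theorem}\label{thm_var}
For every fixed $k\ge1$, we have $d_*/d_k^{var}\to1-\frac1k$.
\end{Theorem}

For example, a limiting efficiency $d_*/d$ of $0.9$ takes about $174L$ values for a convex recursion and about $2.01L$ for an invariant one. It takes $10$ values if the coefficients may vary. The estimator of Ganesan (2024) has the form (\ref{rec}) with $k=1$. By Theorem~\ref{thm_var}, no choice of its weights gives a delay of order $d_*$, whereas a second stored value brings the delay down to $(2+o(1))d_*$.

\section{Proof of Theorem~\ref{thm_inv}}\label{sec_inv}

Put $\tau(\kappa):=\frac2\pi\arctan(\pi\kappa)$. Since $d_k^{inv}$ is nonincreasing in $k$ and $\tau(\kappa)\to1$ as $\kappa\to\infty$, the case $k/L\to\infty$ follows from the case $k=O(L)$ and (\ref{bench}). Passing to subsequences, we may therefore assume that $k=O(L)$.

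The proof has four steps. Step 1 constructs the recursion. Step 2 converts the tracking requirement into conditions on the weights. Step 3 bounds the total mass of an exponential sum that has a small tail, and Step 4 applies this bound to the weights.

\medskip
\emph{Step 1}: Let $D:=\lceil(1+2\eta)N/\tau(k/L)\rceil=O(NL)$ and $\Lambda:=L+\log L$. We use the poles of a frequency sampling filter, with strong damping:
\[\lambda_j:=\exp\left(\frac{-\Lambda+\ii\pi(2j-k-1)}{D}\right),\qquad1\le j\le k.\]
With $e_j$ as in Lemma~\ref{lem_tools}$(c)$, define
\[N':=\sum_j|e_j(1)|^2,\qquad H(z)=\sum_{n\ge0}h_nz^n:=\frac1{N'}\sum_j\overline{e_j(1)}\,e_j(z).\]
Then $\sum h_n=1$ and $\|h\|_2^2=1/N'$. In fact $H$ is the unique function of least norm in (\ref{order}) with $H(1)=1$. The set $\{\lambda_j\}$ is closed under conjugation, so uniqueness shows that $h$ is real. Also $h_n$ is a linear combination of the $\lambda_j^n$. Hence $Y_l=\sum_{j\le l}h_{l-j}W_j$ is an invariant $k$-valued recursion, with $V_0=0$ and $A$ the companion matrix of $\prod_j(z-\lambda_j)$.

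We check the conditions of Lemma~\ref{lem_suff}. First,
\begin{align*}
N'=\sum_j\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2}&=(1+o(1))\sum_j\frac{2\Lambda D}{\Lambda^2+\pi^2(2j-k-1)^2}\\
&=(1+o(1))\int_{-k/2}^{k/2}\frac{2\Lambda D\,dy}{\Lambda^2+4\pi^2y^2}=(1+o(1))D\tau(k/L).
\end{align*}
Here the sum may be replaced by the integral because the integrand has logarithmic derivative $O(1/\Lambda)$. So $N'\ge(1+\eta)N$ for large $t$. Second, $h_{n+D}=(-1)^{k-1}e^{-\Lambda}h_n$, and therefore
\[\sum_{n\ge D}|h_n|\le2e^{-\Lambda}\sum_{n<D}|h_n|\le\frac{2\epsilon}{L}\sqrt{D/N'}=o(\epsilon).\]
Third, each Taylor coefficient of $e_j$ is bounded by the mean of $|e_j|$ on the unit circle, which is $O(\sqrt{L/D}\,\log D)$. As $\sum_j|e_j(1)|\le\sqrt{kN'}$, we get $\|h\|_\infty=O(L^2/N)$. Lemma~\ref{lem_suff} applies, and since $\eta$ is arbitrary,
\begin{equation}\label{upper}
d_k^{inv}\le(1+o(1))\frac{d_*}{\tau(k/L)}.
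\end{equation}

\medskip
\emph{Step 2}: In a general recursion (\ref{rec}), the weight of $W_j$ in $Y_l$ is
\begin{equation}\label{kernel}
h(l,j)=c_l^\top A_l\cdots A_{j+1}u_j.
\end{equation}
The next lemma is a partial converse of Lemma~\ref{lem_suff}. The splitting in part $(b)$ is the one used by Montgomery-Smith (1990) for Rademacher sums.

\begin{Lemma}\label{lem_nec}
Suppose a recursion has delay $d\in[d_*/2,L^2d_*]$, and let $D$ be as in (\ref{D_def}). There is a set $I$ of at least $t^{\gamma_0-\beta}/2$ consecutive positive integers such that, uniformly in $i,l\in I$:\\
$(a)$ $\sum_{j=i}^lh(l,j)=1+O(\epsilon)$ whenever $l-i+1\ge D$.\\
$(b)$ $h(l,\cdot)=h'+h''$, where $\|h'\|_1\le\epsilon L$ and $\|h''\|_2^2\le(1+o(1))/N$.
\end{Lemma}

\noindent\emph{Proof}: We test the recursion on three kinds of admissible sequences: the constant sequence $\mu_0$, the deterministic sequences that jump from $\mu_0$ to $1$ at a time in $J$, and the i.i.d.\ Bernoulli sequence with mean $\mu_0$. By the union bound and Markov's inequality, there is a regular $\omega$ for which (\ref{track}) holds for all these deterministic sequences, and fails with conditional probability at most $4\exp(-t^\theta)$ for the Bernoulli sequence. Fix this $\omega$ and let $I:=\{l:T(l)\in J\}$.

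If $l-i+1\ge D$, then $T(l)\ge T(i)+d$ by regularity. So $Y_l$ is within $\epsilon$ of $1$ for the sequence that jumps at $T(i)$, and within $\epsilon$ of $\mu_0$ for the constant sequence. The difference of these two values is $(1-\mu_0)\sum_{j=i}^lh(l,j)$, which proves $(a)$.

For $(b)$ we use the Bernoulli sequence. Put $h=h(l,\cdot)$ if the conditional mean of $Y_l$ is at least $\mu_0$, and $h=-h(l,\cdot)$ otherwise. The event $\sum h_j(W_j-\mu_0)>\mu_0\epsilon$ violates (\ref{track}), so it has probability at most $4\exp(-t^\theta)$. Let $r:=\mu_0\epsilon\sqrt{(1-\eta)N}$. Comparing the two conclusions of Lemma~\ref{lem_tools}$(b)$, we get for large $t$ that
\[\max\left\{\langle h,v\rangle:\ \|v\|_\infty\le1/L,\ \|v\|_2\le r\right\}\le\mu_0\epsilon.\]
By duality of norms, the left side is the minimum of $\|h'\|_1/L+r\|h''\|_2$ over all splittings $h=h'+h''$. Since $\eta$ is arbitrary, $(b)$ follows.\qed

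For an invariant recursion, write $h_n:=c^\top A^nu$ and $S_n:=\sum_{j<n}h_j$. Taking $l=\max I$ in Lemma~\ref{lem_nec} gives, for $n\le\#I$,
\begin{equation}\label{step}
|S_n|\le\epsilon L+(1+o(1))\sqrt{n/N},\qquad\text{and}\qquad S_n=1+O(\epsilon)\ \text{ if }n\ge D.
\end{equation}

\medskip
\emph{Step 3}: Say that a sequence $\{g_n\}_{n\ge0}$ has \emph{order $k$} if its generating function has the form (\ref{order}) for some $\lambda_1,\dots,\lambda_k$ in the open unit disc. The following bound is in the spirit of the Tur\'an--Nazarov inequality (Nazarov 1993). The sequence constructed in Step 1 shows that its constant is sharp.

\begin{Lemma}\label{lem_key}
Let $\Lambda\to\infty$, $1\le k=O(\Lambda)$ and $\Lambda^2=o(D)$. If $g$ has order $k$, $\|g\|_2\le1$ and $\sum_{n\ge D}|g_n|^2\le e^{-2\Lambda}$, then
\[\Big|\sum_{n<D}g_n\Big|^2\le(1+o(1))\,D\,\tau(k/\Lambda).\]
\end{Lemma}

\noindent\emph{Proof}: Define
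\[G(z):=\sum_{n\ge0}g_nz^n,\quad G_D(z):=\sum_{n\ge0}g_{D+n}z^n,\quad F(z):=\sum_{n<D}g_nz^n,\quad B(z):=\prod_{j=1}^k\frac{1-\lambda_jz}{z-\bar\lambda_j}.\]
Let $\|\cdot\|_{(R)}$ denote the root mean square on $|z|=R$. Both $G$ and $G_D$ have the form (\ref{order}) with the same $\lambda_j$. So $BG$ and $BG_D$ are analytic on $|z|\ge1$, including at infinity, and their norms $\|\cdot\|_{(R)}$ are nonincreasing for $R\ge1$. Since $|B|=1$ on the unit circle and $F=G-z^DG_D$,
\begin{equation}\label{BF}
\|BF\|_{(R)}\le1+e^{-\Lambda}R^D\qquad\text{for }R\ge1.
\end{equation}

We remove the factor $B$ by averaging over a suitable circle. The map
\[\zeta(s):=\frac{2D+s}{2D-s}\]
sends the half plane $\re s>0$ conformally onto the exterior of the unit disc. For $|s|=O(\Lambda)$ we have $D\log|\zeta(s)|=\re s+o(1)$. Take $0<a<q=O(\Lambda)$ and put $p:=a^2/q$ and $r:=(q-a)/(q+a)$. Let $\Gamma$ be the circle $|s-a|=r|s+a|$, which has the segment $[p,q]$ as a diameter, and let $\nu$ be harmonic measure on $\Gamma$ seen from $a$. Parametrize $\Gamma$ by $s=\frac{q+p}2+\frac{q-p}2e^{2\ii\psi}$ with $|\psi|\le\pi/2$. Then
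\[x:=\re s=q\cos^2\psi+p\sin^2\psi\qquad\text{and}\qquad|s-a|^2=\frac{x(q-a)^2}{q},\]
so the Poisson formula gives
\begin{equation}\label{nu}
d\nu=\frac{(q-a)(a-p)}{|s-a|^2}\,\frac{d\psi}\pi=\frac a{\pi x}\,d\psi.
\end{equation}

Fix a complex number $y$ with $|y|=1$. In the variable $w=(s-a)/(s+a)$, the function $B(y\zeta(s))$ is a Blaschke product of degree $k$, and $\nu$ is the uniform measure on $|w|=r$. By Jensen's formula, a Blaschke factor with zero $w_0$ has mean log modulus $\log\max(r,|w_0|)$ on this circle. Thus, wherever the $\lambda_j$ lie,
\[\int\log|B(y\zeta(s))|\,d\nu\ge k\log r.\]
Put $K(s):=1+e^{-\Lambda}|\zeta(s)|^D$. Since $\log|F(y\zeta(s))|$ is subharmonic inside $\Gamma$, the last bound and the concavity of the logarithm give
\begin{align*}
|F(y\zeta(a))|^2&\le r^{-2k}\exp\left(\int\log|(BF)(y\zeta(s))|^2\,d\nu\right)\\
&\le r^{-2k}\exp\left(2\int\log K\,d\nu\right)\int\frac{|(BF)(y\zeta(s))|^2}{K(s)^2}\,d\nu.
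\end{align*}
By (\ref{BF}), the average of the last integral over $y$ is at most $1$. Moreover $\zeta(a)\ge e^{a/D}$, and $\log K\le\log3+(x-\Lambda)_+$ for large $\Lambda$. Using (\ref{nu}), we obtain
\begin{equation}\label{weighted}
\left(\sum_{n<D}|g_n|^2e^{2an/D}\right)^{1/2}\le3\left(\frac{q+a}{q-a}\right)^k\exp\left(\frac{2a}\pi\int_0^{\pi/2}\left(1-\frac\Lambda x\right)_+d\psi\right).
\end{equation}
Write $\tau=\tau(k/\Lambda)$. Passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $k\to\infty$ and $k/\Lambda\to\kappa\in[0,\infty)$.} Take $a=\Lambda/\sqrt k$, so that $a=o(\Lambda)$ and $a\tau\to\infty$. We claim that $q$ can be chosen to make the right side of (\ref{weighted}) equal to $3e^{(1+o(1))a\tau}$.

If $\kappa=0$, take $q=\Lambda$. The integral vanishes and $k\log\frac{q+a}{q-a}\sim2ak/\Lambda\sim a\tau$. If $\kappa>0$, put $\phi:=\arctan(\pi\kappa)$ and take $q=\Lambda/\cos^2\phi$. Then
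\[k\log\frac{q+a}{q-a}\sim2a\kappa\cos^2\phi=\frac{2a}\pi\sin\phi\cos\phi.\]
Since $p=o(\Lambda)$, the integral converges to
\[\int_0^\phi\left(1-\frac{\cos^2\phi}{\cos^2\psi}\right)d\psi=\phi-\sin\phi\cos\phi.\]
The two exponents add up to $(1+o(1))2a\phi/\pi$, which proves the claim.

Now split $\sum_{n<D}g_n$ at $n_0:=\lceil(1+\eta)\tau D\rceil$ and apply the Cauchy--Schwarz inequality to each part:
\[\Big|\sum_{n<D}g_n\Big|\le\sqrt{n_0}+3e^{(1+o(1))a\tau}\left(\sum_{n\ge n_0}e^{-2an/D}\right)^{1/2}\le\sqrt{n_0}+3e^{-(\eta-o(1))a\tau}\sqrt{1+D/a}.\]
Both $a\tau$ and $\tau D$ tend to infinity, so the last term is $o(\sqrt{\tau D})$. As $\eta$ is arbitrary, this settles Case 1.

\emph{Case 2: $k$ is constant.} Consider the rescaled functions
\[f(s):=\sqrt{\frac\Lambda D}\cdot\frac{2D}{2D-\Lambda s}\,F(\zeta(\Lambda s)).\]
A change of variables gives $\frac1{2\pi}\int|f(\ii y)|^2dy=\|F\|_{(1)}^2\le1$. For fixed $0<\sigma<1$, the choice $q=\Lambda$, $a=\sigma\Lambda$ makes the right side of (\ref{weighted}) a constant. By the Cauchy--Schwarz inequality, $F(\zeta(\Lambda s))=O(\sqrt{D/\Lambda})$ on compact subsets of $\re s<\sigma$. So by Montel's theorem, a subsequence of the functions $f$ converges locally uniformly on $\re s<1$ to an analytic function $f_\infty$.

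For $\re s<0$, replacing $F$ by $G$ changes $f(s)$ by at most $e^{-\Lambda}/\sqrt{2|\re s|}$, because $|G(z)-F(z)|\le e^{-\Lambda}(1-|z|^2)^{-1/2}$ in the disc. After this replacement, $f$ is a ratio of two polynomials of degree at most $k$. Normalizing their joint coefficient vector and passing to a further subsequence, we see that $f_\infty$ is also such a ratio. It therefore has at most $k$ poles, each with real part at least $1$. By Fatou's lemma $\frac1{2\pi}\int|f_\infty(\ii y)|^2dy\le1$, so $f_\infty$ vanishes at infinity. Lemma~\ref{lem_tools}$(d)$ now gives $|f_\infty(0)|^2\le2k$. Since $|f(0)|^2=(\Lambda/D)|F(1)|^2$ and $\tau\sim2k/\Lambda$, this settles Case 2.\qed

\medskip
\emph{Step 4}: Take an invariant recursion with delay $d=d_k^{inv}$. By (\ref{bench}) and (\ref{upper}), Lemma~\ref{lem_nec} applies, with $D$ as in (\ref{D_def}). Before using Lemma~\ref{lem_key}, we smooth out the part $h'$ of the weights and remove any unstable modes of $A$.

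Let $w:=\lceil N/L\rceil$, $n_1:=\lfloor\#I/2\rfloor$ and $\bar h_n:=(S_{n+w}-S_n)/w$. Averaging over $w$ consecutive indices does not increase $\|h''\|_2$, and it turns $h'$ into a vector of $\ell^2$ norm at most $\epsilon L/\sqrt w=o(N^{-1/2})$. Together with (\ref{step}), this gives
\begin{equation}\label{hbar1}
\sum_{n<n_1}\bar h_n^2\le\frac{1+o(1)}N,\qquad\sum_{n<D}\bar h_n=\frac1w\sum_{j<w}(S_{D+j}-S_j)=1+o(1),
\end{equation}
and
\begin{equation}\label{hbar2}
\bar h_n=O(\epsilon/w)\qquad\text{for }D\le n<n_1+k.
\end{equation}

Write $Q(z):=\det(\mathrm{Id}-zA)=\prod_{j=1}^k(1-\lambda_jz)$, where the $\lambda_j$ are now the eigenvalues of $A$. We have $\bar h_n=c^\top A^n\bar u$ with $\bar u=w^{-1}\sum_{j<w}A^ju$. So for each $m\ge0$, the series $\sum_n\bar h_{m+n}z^n$ equals $P_m(z)/Q(z)$ near $0$, where $\deg P_m<k$. Consequently
\begin{equation}\label{trunc}
\sum_{n<n_1}\bar h_nz^n=\frac{P_0(z)}{Q(z)}-z^{n_1}\frac{P_{n_1}(z)}{Q(z)}.
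\end{equation}
The polynomial $P_{n_1}$ consists of the terms of degree less than $k$ in $Q(z)\sum_{n<k}\bar h_{n_1+n}z^n$. By (\ref{hbar2}), $|P_{n_1}(z)|\le\prod_j(1+|\lambda_j|)$ for $|z|\le1$.

Let $\xi:=1/(DL^2)$, so that $\xi n_1\ge t^{C_3}$ by (\ref{par}). Choose $\rho\in[1-2\xi,1-\xi]$ at distance at least $\xi/(4k)$ from each of the numbers $1/|\lambda_j|$. This is possible because the excluded set has length at most $\xi/2$. Considering $|\lambda_j|\le1/2$ and $|\lambda_j|>1/2$ separately, we get $(1+|\lambda_j|)/|1-\lambda_jz|\le12k/\xi$ for $|z|=\rho$. On this circle, the last term of (\ref{trunc}) is thus bounded by
\[e^{-\xi n_1}(12k/\xi)^k\le\exp\left(-t^{C_3}+O(L^2)\right)\le\epsilon/N.\]

Let $\{g_n\}_{n\ge0}$ be the Fourier coefficients of nonnegative index of $P_0(\rho z)/Q(\rho z)$ on $|z|=1$. Their generating function is obtained by deleting the principal parts at the poles inside the disc, so $g$ has order $k$. By (\ref{trunc}) and Parseval's identity, $g$ is within $\epsilon/N$ in $\ell^2$ of the sequence $\bar h_n\rho^n\mathbf 1(n<n_1)$. For $n<D$ we have $1-\rho^n\le2/L^2$, while $\sum_{n<D}|\bar h_n|=O(\sqrt{D/N})=O(L)$. Hence (\ref{hbar1}) and (\ref{hbar2}) yield
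\[\|g\|_2^2\le\frac{1+o(1)}N,\qquad\sum_{n<D}g_n=1+o(1),\qquad\sum_{n\ge D}|g_n|^2=O\left(\frac{\epsilon^2}{w^2\xi}\right)=O\left(\frac{\epsilon^2L^6}N\right).\]
We apply Lemma~\ref{lem_key} to $(1-o(1))\sqrt N\,g$ with $\Lambda=L-4\log L$, and get $N\le(1+o(1))D\tau(k/L)$. By (\ref{D_def}), this says that $d_*/d\le(1+o(1))\tau(k/L)$. Together with (\ref{upper}), this proves (\ref{main}).\qed

\section{Proof of Theorem~\ref{thm_cvx}}\label{sec_cvx}

We first analyse the cascade. We then interpret a convex recursion as a killed Markov chain and show that its lifetime cannot have a lighter tail.

\medskip
\emph{Step 1}: Fix $x>x_\kappa$ and put $\alpha:=k/((1+\eta)N)$ and $D:=\lceil x(1+\eta)N\rceil$. As in Zumbach and M\"uller (2001), let $Y_l$ be the average of the $k$ values
\[V_l^{(1)}=(1-\alpha)V_{l-1}^{(1)}+\alpha W_l,\qquad V_l^{(i)}=(1-\alpha)V_{l-1}^{(i)}+\alpha V_{l-1}^{(i-1)}\quad(2\le i\le k),\]
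started from $0$. The weight of $W_{l-n}$ in $V_l^{(i)}$ is the probability that the $i^{th}$ success in Bernoulli trials with parameter $\alpha$ occurs at trial $n+1$. So the weights $h_n$ of $Y_l$ satisfy $\sum h_n=1$ and $\|h\|_2^2\le\|h\|_\infty\le\alpha/k$. By the Chernoff bound,
\[\sum_{n\ge D}h_n\le\PP(\mathrm{Bin}(D,\alpha)<k)\le e^{-k(x-1-\log x)}=o(\epsilon).\]
Lemma~\ref{lem_suff} now gives $\limsup d_k^{cvx}/d_*\le x_\kappa$.

\medskip
\emph{Step 2}: Take a convex recursion with delay $d=d_k^{cvx}$, and let $D$ be as in (\ref{D_def}). Consider the Markov chain on $k$ states with initial law $c$ and transition matrix $A$, killed at each state with the probability given by $u$. If $\sigma$ is its number of moves, then $\PP(\sigma\ge n)=c^\top A^n\mathbf 1=1-S_n$. By (\ref{step}), $\PP(\sigma=\infty)=O(\epsilon)$. From now on we condition on $\sigma<\infty$. With $n:=\lfloor(1-\eta)N\rfloor$, (\ref{step}) gives for large $t$ that
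\begin{equation}\label{life}
\PP(\sigma\ge n+k)\ge\eta/4\qquad\text{and}\qquad\PP(\sigma\ge D)=O(\epsilon).
\end{equation}

We decompose the path by loop erasure (Lawler 1980). Let $v_1$ be the initial state and let $v_{i+1}$ be the state that follows the last visit to $v_i$. This produces distinct states $v=(v_1,\dots,v_r)$ with $r\le k$. For each $i$ in turn, the path makes some excursions from $v_i$ to itself that avoid $v_1,\dots,v_{i-1}$. It then moves to $v_{i+1}$, or is killed if $i=r$. The probability of a path factorizes over these pieces. So, given $v$, the numbers of excursions at the different $v_i$ are independent and geometric on $\{0,1,\dots\}$, and the excursion lengths are independent with laws depending only on $v$ and $i$.

A geometric variable is the value of a Poisson process at an independent exponential time. We may therefore write
\[\sigma=r-1+R(1),\qquad\text{where}\quad R(y):=\sum_{i=1}^k\Pi_i(yE_i).\]
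Here the $\Pi_i$ are, given $v$, independent nondecreasing compound Poisson processes (zero for $i>r$). The $E_i$ are i.i.d.\ exponential variables of mean $1$, independent of $v$ and the $\Pi_i$.

Fix a rational number $x=p/q$ with $1<x<x_\kappa$. Given $v$ and the $E_i$, the process $R$ has stationary independent increments. If the event $R(1)\ge n$ has conditional probability $\chi$, then $R(1/q)\ge n/q$ has conditional probability at least $\chi/q$. Hence $R(x)\ge xn$ has conditional probability at least $(\chi/q)^p$. By (\ref{life}) and Jensen's inequality,
\[\PP(R(x)\ge xn)\ge\left(\frac{\eta}{4q}\right)^p=:2C_4.\]
By Chebyshev's inequality, there is $C_5$ such that $\PP(\sum E_i>k+C_5\sqrt k)\le C_4$. Rescaling the $E_i$ by the factor $x$ gives
\[\PP(R(1)\ge xn)=\EE\left(x^ke^{-(x-1)\sum E_i};\,R(x)\ge xn\right)\ge C_4\,e^{-k(x-1-\log x)-O(\sqrt k)}.\]
Since $x<x_\kappa$, the right side is of larger order than $\epsilon$. By (\ref{life}), $D>xn$ for large $t$. Letting $\eta\downarrow0$ and $x\uparrow x_\kappa$ and using (\ref{D_def}), we get $\liminf d_k^{cvx}/d_*\ge x_\kappa$.\qed

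\section{Proof of Theorem~\ref{thm_var}}\label{sec_var}

The upper bound on the delay uses block sums, as in Le Roux (2019). For the lower bound we show that a shorter delay would force the weights to have rank greater than $k$.

\medskip
\emph{Step 1}: Let $k\ge2$ and divide the sample indices into blocks of length $w:=\lceil(1+\eta)N/(k-1)\rceil$. Store the sums over the current block and the $k-1$ preceding blocks, and let $Y_l$ be the average of all the samples in these sums. This is a recursion of the form (\ref{rec}). For $l\ge kw$ it averages between $(k-1)w$ and $kw$ of the latest samples, so Lemma~\ref{lem_suff} applies with $D=kw$. Hence $\liminf d_*/d_k^{var}\ge1-1/k$. For $k=1$ this inequality is trivial.

\medskip
\emph{Step 2}: Suppose that, for some $0<\eta<1/k$ and infinitely many $t$, a $k$-valued recursion has delay $d$ with $d_*/d\ge1-1/k+2\eta$. Let $D$ and $I$ be as in Lemma~\ref{lem_nec}, so that $D=O(N)$. Put $j_0:=\min I$. For $l\in I$ and $j_0+D\le i\le l$, define
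\[R(l,i):=\sum_{j=j_0}^ih(l,j)=1-\sum_{j=i+1}^lh(l,j)+O(\epsilon).\]
By Lemma~\ref{lem_nec},
\begin{equation}\label{R_est}
R(l,i)=O(\epsilon)\ \text{ if }l-i\ge D,\qquad|R(l,i)-1|\le\sqrt{(l-i)/N}+o(1)\ \text{ otherwise}.
\end{equation}
In particular $R$ is bounded. Let $w:=\lfloor(1/k-\eta)D\rfloor$. By our assumption on $d$, the ratio $(D-w)/N$ stays below a constant less than $1$. Hence
\begin{equation}\label{diag}
R(l,i)\ge C_6\qquad\text{if }l-i=D-w.
\end{equation}

Put $i_0:=j_0+2D$, $p:=\lfloor\eta D\rfloor$ and $q:=\lceil2/\eta\rceil$. For $y\ge i_0$ define
\[\Phi(y):=\max\{|R(l,i_0)|:\ l\in I,\ l\ge y\}.\]
By (\ref{R_est}), $\Phi(i_0)\ge1/2$ and $\Phi(i_0+qp)=O(\epsilon)$. So there is a first $y$ among $i_0,i_0+p,\dots,i_0+(q-1)p$ such that
\begin{equation}\label{drop}
\Phi(y+p)\le\epsilon^{1/(2q)}\,\Phi(y),
\end{equation}
and this $y$ has $\Phi(y)>0$. Choose $l_0\ge y$ with $|R(l_0,i_0)|=\Phi(y)$. For $1\le r\le k$, set
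\[l_r:=y+p+(r-1)w\qquad\text{and}\qquad i_r:=l_r-(D-w).\]
All these indices lie in $I$, since $\#I/D\to\infty$. Also $p+kw\le D$, so $i_s\le y\le l_r$ for all $0\le r,s\le k$. By (\ref{kernel}), $R(l_r,i_s)$ is the product of the row vector $c_{l_r}^\top A_{l_r}\cdots A_{y+1}$ and a vector in $\mathbb R^k$ that depends only on $s$. Thus the $(k+1)\times(k+1)$ matrix $(R(l_r,i_s))$ is singular.

Now divide column $0$ of this matrix by $R(l_0,i_0)$. The entries below the diagonal tend to zero. In column $0$ this follows from (\ref{drop}). In the other columns it follows from (\ref{R_est}), because $l_r-i_s\ge D$ for $r>s\ge1$. The entries on and above the diagonal are bounded, and by (\ref{diag}) those on the diagonal are at least $\min(1,C_6)$. So the determinant is nonzero for large $t$, a contradiction. Hence $\limsup d_*/d_k^{var}\le1-1/k$.\qed

\end{document}
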